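# On the Rate of Divergence of Unbounded Convex and Quasi-Convex Polynomial Programmes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with programmes whose objective and constraint functions are quasi-convex polynomials on $\mathbb R^n$ and whose objective is unbounded below on the feasible set. We ask how fast the objective can decrease.

We prove that its minimum over the feasible points of norm at most $r$ is asymptotic to $-c\,r^{k/N}$ with $c>0$. Here $k$ is an odd integer, equal to 1 for a convex objective, and $N$ is a possibly empty product of even integers, none larger than the highest degree of a constraint. The same $N$ is the least degree of a feasible polynomial curve along which the objective tends to $-\infty$. It is computed by identifying implicit equalities in finitely many homogeneous linear systems. For convex quadratic constraints $N=2^\kappa$, where $\kappa$ is the number of reductions made by the boundedness algorithm of Caron and Obuchowska. The constant $c$ is obtained from a compact limit shape of the feasible region. For rational data, integrality restrictions that preserve feasibility change neither $c$ nor the exponent.

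**Keywords:** quasi-convex polynomials, unbounded programmes, cone of recession, implicit equalities, polynomial curves

## 1. Introduction

Our subject is the programme

$$\text{minimize } f_0(x) \tag{1}$$

$$\text{subject to: } x\in\mathcal R=\{x\in\mathbb R^n\mid f_i(x)\le 0,\ i\in J=\{1,\dots,m\}\}, \tag{2}$$

where $\mathcal R\ne\emptyset$ and each of $f_0,\dots,f_m$ is a quasi-convex polynomial, that is, a polynomial all of whose sublevel sets in $\mathbb R^n$ are convex. These assumptions are in force throughout.

If $f_0$ is bounded below on $\mathcal R$, then it attains its infimum. This extension of the Frank-Wolfe theorem is due to Belousov for convex polynomials (see [3]) and to Bank and Mandel [2] in general. Obuchowska [11], extending her work with Caron [5], derived it for a larger class of functions from an algorithm which decides boundedness. That algorithm, called Algorithm A, deletes constraints in successive rounds. The rounds are needed because an unbounded problem may be bounded on every feasible half-line, as happens when $-x_1$ is minimized subject to $x_1^2\le x_2$.

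This suggests that the rounds measure something about the problem itself. When Algorithm A reports unboundedness, how fast does

$$v(r)=\min\{f_0(x)\mid x\in\mathcal R,\ \|x\|\le r\}$$

tend to $-\infty$, and what is the simplest curve that replaces the missing half-line?

Since $v$ is semialgebraic, it is asymptotic to a negative multiple of some rational power of $r$. For general polynomial problems satisfying a constraint qualification, Pham [14] describes such exponents through the tangency variety. Half-lines suffice to exhibit unboundedness of a cubic polynomial on a polyhedron (see [4]), while Del Pia [6] points to polynomial curves as possible certificates for integer problems of higher degree. Minimizing trajectories of convex functions are studied in [10], and rates of escape near a finite unattained infimum in [9]. We know of no earlier result which identifies the exponent for the problem (1) and (2), restricts its values, or gives the least degree of a certifying curve.

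In this paper we present a weighted version of Algorithm A, which returns a number $N_0$ that is finite exactly when the problem is unbounded. In that case we prove the following.

* $N_0$ is the least degree of a feasible polynomial curve along which $f_0\to-\infty$ (Theorem 3.1).
* $v(r)\sim-c\,r^{k_0/N_0}$, where $k_0$ is an odd integer depending only on $f_0$, and $-c<0$ is the value of an explicit programme with a compact feasible set (Theorem 4.2).
* For constraints of degree at most $d$, where $d\ge2$, the possible values of $N_0$ are exactly the products of at most $\min\{m,n-1\}$ even integers from $[2,d]$. If Algorithm A makes $\kappa$ reductions, then $2^\kappa\le N_0\le d^\kappa$ (Corollaries 3.1 and 3.2).

For a convex objective $k_0=1$. The value can therefore diverge like $r$, $r^{1/2}$, $r^{1/4}$ or $r^{1/6}$, but never like $r^{1/3}$ or $r^{2/3}$. We also determine the limit shape of the feasible region, and draw consequences for its volume, its mixed-integer points and its linear images.

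Some of our tools have predecessors. The subspaces $V_j$ of Section 2 are used for convex polynomials by Lee, Li and Pham [8]. The weighted principal part is the analogue at infinity of Schulz's local expansion of a convex function [15]. Slot, Steurer and Wiedmer [16] split a convex polynomial into a linear part and a part with at least quadratic growth. We need the exact growth in every direction, and for quasi-convex polynomials this rests on a divisibility property proved in Theorem 2.1. The repeated extraction of roots in Lemma 3.2 is familiar from error bounds, where it produces the exponents of Wang and Pang [17] for convex quadratic systems; see [18] for convex polynomials. Those bounds concern the distance from an infeasible point to the feasible set. Hierarchies of large variables in semidefinite programmes are studied by Pataki and Touzov [13].

The norm is Euclidean, and $C$ denotes a positive constant which may change from line to line.

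## 2. Auxiliary results on the growth of quasi-convex polynomials

A nonconstant quasi-convex polynomial of one variable either has even degree and a positive leading coefficient, or has odd degree and is monotone. In particular it is unbounded above. We also use the fact that pointwise limits of quasi-convex functions are quasi-convex.

In this section $p$ is a quasi-convex polynomial on $\mathbb R^n$, and $\delta(s)$ is the degree of $t\mapsto p(ts)$. Constants have degree 0. The first lemma is known, and we include its short proof.

**Lemma 2.1** ([2]). *For every $x$ the polynomial $t\mapsto p(x+ts)$ has degree $\delta(s)$. If $\delta(s)\ge1$, its leading coefficient does not depend on $x$.*

**Proof:** Let $j$ be the largest of these degrees as $x$ varies. We may assume $j\ge1$. Let $c(x)$ be the coefficient of $t^j$. Given $x,x'$ and $\theta\in(0,1)$, write $x'=\theta x+(1-\theta)x''$. Then

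$$p(x'+ts)\le\max\{p(x+ts/\theta),\,p(x'')\}.$$

Dividing by $t^j$ and letting $t\to\infty$, then $\theta\to1$, gives $c(x')\le\max\{c(x),0\}$. Hence $\max\{c,0\}$ is constant. If it is positive, we are done. Otherwise $c(x)<0$ for some $x$, so $j$ is odd, and the preceding case applies to $-s$. □

**Lemma 2.2.** *The sets $V_j=\{s\mid\delta(s)\le j\}$, $j\ge0$, are linear subspaces. Let $e_1,\dots,e_n$ be a basis of $\mathbb R^n$ containing a basis of each $V_j$, let $\xi_l$ be the corresponding coordinates, and put $d_l=\delta(e_l)$. Then $p$ depends only on the $\xi_l$ with $d_l>0$. If these are given the weights $1/d_l$, the following statements hold.*

(i) *Every monomial of $p$ has weight at most 1, and the sum $P$ of the terms of weight 1 is quasi-convex.*

(ii) *For $j\ge1$, the restrictions of $p$ and $P$ to $V_j$ have degree at most $j$ and have the same homogeneous part $h_j$ of degree $j$. The form $h_j$ involves only the coordinates with $d_l=j$, and has no zero in $V_j\setminus V_{j-1}$.*

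**Proof:** The set $V_j$ is closed under scalar multiplication. For $s,s'\in V_j$ and all real $t$,

$$p(t(s+s'))\le\max\{p(2ts),p(2ts')\}\le C(1+|t|)^j.$$

By the description of quasi-convex polynomials of one variable, $s+s'\in V_j$. Lemma 2.1 shows that $p$ is invariant under translations by $V_0$.

Quasi-convexity also gives

$$p(x)\le\max_l p(n\xi_le_l)\le C\Big(1+\sum_{d_l>0}|\xi_l|^{d_l}\Big). \tag{3}$$

Let $D_\tau$ multiply each $\xi_l$ with $d_l>0$ by $\tau^{1/d_l}$. Suppose that the largest weight $w$ of a monomial of $p$ exceeds 1. The part of weight $w$ is $\lim_{\tau\to\infty}\tau^{-w}p(D_\tau x)$. It is quasi-convex, and by (3) it is nonpositive. It is therefore constant on every line, hence zero, a contradiction. Thus $P(x)=\lim_{\tau\to\infty}\tau^{-1}p(D_\tau x)$, which proves (i).

On $V_j$ all the variables that occur have weight at least $1/j$. A monomial in these variables of weight at most 1 has degree at most $j$. Its degree is $j$ only if its weight is 1 and all its variables have $d_l=j$. Finally, $h_j(s)$ is the coefficient of $t^j$ in $p(ts)$, which is nonzero when $\delta(s)=j$. □

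**Theorem 2.1.** *For every quasi-convex polynomial $p$ there are an odd integer $k\ge1$, even integers $q_1,\dots,q_\nu\ge2$ with $kq_j\le\deg p$, where $0\le\nu\le n$, and linear forms*

$$y(x)=-\langle a,x\rangle,\qquad z_j(x)=\langle b_j,x\rangle,\quad j=1,\dots,\nu,$$

*with the properties below. Either $a,b_1,\dots,b_\nu$ are linearly independent, or $a=0$, $k=1$ and the $b_j$ are linearly independent. We write $\rho=\sum_j z_j^{q_j}$.*

(i) *$p$ is a polynomial in $y,z$ (in $z$ alone if $a=0$). If $y$ has weight 1 and $z_j$ has weight $1/q_j$, all its monomials have weight at most $k$. The part of weight $k$ is denoted by $P(y,z)$.*

(ii) *For every $\lambda$ there is $C$ such that $p(x)\le\lambda$ implies*

$$y(x)\ge-C,\qquad \rho(x)\le C(1+|y(x)|),\qquad |p(x)|\le C(1+|y(x)|)^k.$$

(iii) *If $a\neq0$, there is $C$ such that $y\ge C(1+\rho)$ implies $p\le-y^k/C$, and $y>C\rho$ implies $P<0$.*

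(iv) *If $p$ is convex, then $k=1$. If $p$ has rational coefficients, then $a$ and the $b_j$ can be chosen rational.*

**Proof:** We may assume that $p$ is nonconstant, and we use the notation of Lemma 2.2.

*Odd degrees.* Suppose that some $d_l$ is an odd number $k$. The odd form $h_k$ has no nontrivial zero in the variables with $d_l=k$, so there is only one such variable. Call it $y$, and choose the sign of its basis vector $e$ so that $h_k(e)<0$.

For $s\in V_{k-1}$ and $\varepsilon>0$ we have $h_k(s+\varepsilon e)<0$. Hence $p(t(s+\varepsilon e))$ is decreasing in $t$. Letting $\varepsilon\to0$ gives $p(ts)\le p(0)$ for $t\ge0$. The same holds for $-s$, so $s\in V_0$. Thus $k$ is the smallest positive $d_l$. This applies to any odd $d_l$, so all other positive $d_l$ are even.

If no $d_l$ is odd, put $k=1$ and $y=0$. In both cases let $z_1,\dots,z_\nu$ be the coordinates with $d_l$ even and positive, and let the $q_j$ be the corresponding ratios $d_l/k$. Multiplying the weights in Lemma 2.2 by $k$ gives (i).

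*Divisibility.* We must show that the $q_j$ are even integers, which is clear if $a=0$. Let $a\ne0$, let $d=d_l$ be even and positive, and put $H(\xi,y)=P(\xi e_l+ye)$. By Lemma 2.2, $H$ is quasi-convex and $H(\xi,0)=c\,\xi^d$ with $c>0$. Lemma 2.1, applied to $P$, gives $H(2,Y)\le H(1,0)$ for large $Y$. Quasi-convexity on the segment from $(1,0)$ to $(2,Y)$ yields

$$cd+Y\,\frac{\partial H}{\partial y}(1,0)\le0.$$

The partial derivative is therefore nonzero, and $H$ contains a monomial $\xi^\alpha y$. Its weight in Lemma 2.2 is $\alpha/d+1/k=1$. Hence $d/k=d-\alpha$ is an integer. It is even because $d$ is even and $k$ is odd.

*Estimates.* We claim that $P(0,z)>0$ for $z\ne0$. Otherwise, by weighted homogeneity, the closed convex set $\{z\mid P(0,z)\le0\}$ is unbounded. It then contains a half-line from the origin. By Lemma 2.2(ii), $P$ has positive even degree along this half-line, a contradiction.

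If $a\ne0$, then $P$ decreases in $y$, and $P(y,0)$ is a negative multiple of $y^k$. Consider the compact set $\Sigma=\{(y,z)\mid |y|+\rho=1\}$, with $y=0$ if $a=0$. We have shown that $P>0$ on $\Sigma\cap\{y\le0\}$, and that $P(1,0)<0$ if $a\ne0$. So for some $\eta\in(0,1/2)$,

$$P\ge2\eta\ \text{ on }\Sigma\cap\{y\le\eta\},\qquad P\le-2\eta\ \text{ on }\Sigma\cap\{y\ge1-\eta\}. \tag{4}$$

By (i), uniformly on bounded sets,

$$\sigma^{-k}p\big(\sigma y,\sigma^{1/q_1}z_1,\dots,\sigma^{1/q_\nu}z_\nu\big)\to P(y,z)\qquad(\sigma\to\infty). \tag{5}$$

For an arbitrary point put $\sigma=|y|+\rho$. When $\sigma$ is large, (4) and (5) show that $p\ge\eta\sigma^k$ if $y\le\eta\sigma$, and that $p\le-\eta\sigma^k$ if $y\ge(1-\eta)\sigma$.

By the first implication, $p\le\lambda$ forces $\sigma\le C$ or $y>\eta\sigma$. Together with $|p|\le C(1+\sigma)^k$, which follows from (i), this proves (ii). The second implication, (4) and the weighted homogeneity of $P$ prove (iii).

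*Statement* (iv). A convex polynomial of one variable and odd degree is affine, so $k=1$ for convex $p$. By Lemma 2.2(ii), $V_{j-1}$ consists of those $s\in V_j$ for which the derivative of $h_j$ along $s$ vanishes identically on $V_j$. These are linear equations in $s$. Descending from $V_{\deg p}=\mathbb R^n$, we see that all $V_j$ are rational when $p$ is, so the basis can be chosen rational. □

Let $B$ be the matrix with rows $b_j^T$. The proof shows that $p$ is bounded above on a half-line with direction $s$ exactly when $Bs=0$ and $\langle a,s\rangle\le0$. This is the description of the cone of recession used in [2, 11], and $k$ is the index denoted by $i_0$ in [11]. What we add is that every positive $\delta(s)$ is $k$ or an even multiple of $k$, together with the matching estimates (ii) and (iii). If $\deg p$ is odd, then $\nu=0$, and we recover the fact that $p$ is a polynomial in one linear form [1].

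## 3. Algorithm to determine the order of unboundedness

Let $J_0=J\cup\{0\}$. For $i\in J_0$, denote the data given by Theorem 2.1 for $f_i$ by $k_i$, $q_{ij}$, $a_i$, $b_{ij}$, $B_i$, $y_i$, $z_{ij}$, $\rho_i$ and $P_i$. Fix $\gamma$ such that

$$\mathcal R_\gamma=\{x\in\mathcal R\mid f_0(x)\le\gamma\}$$

is nonempty. An inequality of a linear system is an *implicit equality* if every solution satisfies it with equality.

Algorithm A of [11] considers, for $l=0,1,\dots$, the system

$$\langle a_i,s\rangle\le0,\quad B_is=0,\qquad i\in J_l, \tag{6}$$

and takes for $J_{l+1}$ the indices of its implicit equalities. It reports unboundedness if $0\notin J_{l+1}$, and boundedness if $J_{l+1}=J_l$. Thus it discards all the equations $B_is=0$ together with the $i$-th inequality. The algorithm below discards them separately, each after a delay prescribed by $q_{ij}$. We use the convention $q\cdot\infty=\infty$.

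**Algorithm W**

*Step 1.* Put $N=1$, and $N_i=\infty$ for all $i\in J_0$.

*Step 2.* Form the system

$$\langle a_i,s\rangle\le0\ \text{ if } N_i\ge N,\qquad \langle b_{ij},s\rangle=0\ \text{ if } q_{ij}N_i>N. \tag{7}$$

Put $N_i=N$ for every $i$ whose inequality occurs in (7) and is not an implicit equality.

*Step 3.* If no finite product $q_{ij}N_i$ exceeds $N$, stop and return $N_0,\dots,N_m$. Otherwise replace $N$ by the smallest such product and go to Step 2.

The level $N$ increases strictly, and each $N_i$ receives a finite value at most once. Hence Step 2 is executed at most $1+(m+1)n$ times. Implicit equalities are found by linear programming, and the proof of Theorem 2.1(iv) finds the input data by linear algebra.

From now on $N_i$ denotes the final value. At a level visited by the algorithm, (7) is the same for the current and the final values, because $q_{ij}\ge2$. For every integer $N\ge1$, visited or not, let $K_N$ be the solution cone of (7). Put $L_0=\{0\}$ and

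$$L_N=\{s\mid y_i(s)=0\text{ if }N_i>N,\quad z_{ij}(s)=0\text{ if }q_{ij}N_i>N\},\qquad N\ge1. \tag{8}$$

These subspaces increase with $N$, and for large $N$ they equal

$$L=\{s\mid \langle a_i,s\rangle=0,\ B_is=0\text{ whenever }N_i=\infty\}.$$

The function $f_i$ is invariant under translations by $L_N$ if $N<N_i$, and by $L$ if $N_i=\infty$. Let $\mathcal N$ be the set of finite values among the $N_i$.

**Lemma 3.1.** *We have $K_N\subset L_N$ for all $N\ge1$, and $K_N=L$ for large $N$. For each $N$ there is $s_N\in K_N$ such that $y_i(s_N)>0$ for all $i$ with $N_i=N$.*

**Proof:** Suppose first that $N$ is visited. The inequalities with $N_i>N$ are implicit equalities, so $K_N\subset L_N$. For each $i$ with $N_i=N$, choose a solution of (7) which satisfies the $i$-th inequality strictly, and let $s_N$ be their sum.

If $N$ is not visited, take $s_N=0$ and let $N'$ be the last visited level below $N$. No $N_i$ and no product $q_{ij}N_i$ lies in $(N',N]$. So the system at level $N$ is obtained from that at level $N'$ by omitting the inequalities with $N_i=N'$. If $s\in K_N$, then $s+\mu s_{N'}\in K_{N'}\subset L_{N'}$ for large $\mu$. Hence $s\in L_{N'}\subset L_N$.

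For large $N$ the system (7) involves only indices with $N_i=\infty$, so that $L\subset K_N\subset L_N=L$. □

**Lemma 3.2.** *For each $N\ge1$ there is $C$ such that*

$$\operatorname{dist}(x,L_{N-1})\le Cr^{1/N}\qquad\text{whenever } x\in\mathcal R_\gamma,\ \|x\|\le r,\ r\ge1. \tag{9}$$

*Moreover, $\operatorname{dist}(x,L)$ is bounded on $\mathcal R_\gamma$.*

**Proof:** We use Hoffman's theorem [7]: the distance from a point to the solution set of a fixed consistent linear system is at most a constant times the largest violation of its constraints. By Theorem 2.1(ii), on $\mathcal R_\gamma$,

$$\langle a_i,x\rangle\le C,\qquad |z_{ij}(x)|\le C(1+|y_i(x)|)^{1/q_{ij}}. \tag{10}$$

The estimate (9) is trivial for $N=1$. Assume it for $1,\dots,N$. Consider a pair $(i,j)$ with $q_{ij}N_i>N$, and let $M=\min\{N_i,N\}$. Then $q_{ij}M\ge N+1$. Since $y_i$ vanishes on $L_{M-1}$, the induction hypothesis gives $|y_i(x)|\le Cr^{1/M}$. Now (10) gives $|z_{ij}(x)|\le Cr^{1/(N+1)}$. Hence $x$ violates (7) by at most $Cr^{1/(N+1)}$, and

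$$\operatorname{dist}(x,L_N)\le\operatorname{dist}(x,K_N)\le Cr^{1/(N+1)}.$$

This proves (9).

Next let $D=\operatorname{dist}(x,L)$. If $N_i=\infty$, then $|y_i(x)|\le CD$, so $|z_{ij}(x)|\le C(1+D)^{1/2}$ by (10). Apply Hoffman's theorem to (7) at a level so large that only these indices occur and $K_N=L$. We obtain $D\le C(1+D)^{1/2}$, and so $D$ is bounded. □

The next lemma provides the curves. The levels in $\mathcal N$ need not divide one another, so their ratios have to be rounded. Rounding preserves the required inequalities because the $q_{ij}$ are integers.

**Lemma 3.3.** *Let $N_0<\infty$ and $x_0\in\mathcal R$. For every sufficiently small $\varepsilon>0$, the curve*

$$x(t)=x_0+\sum_{N\in\mathcal N,\ N\le N_0}\varepsilon^N\,t^{\lfloor N_0/N\rfloor}s_N \tag{11}$$

*lies in $\mathcal R$ for all large $t$, and $f_0(x(t))\to-\infty$.*

**Proof:** If $N_i>N_0$, then $f_i(x(t))=f_i(x_0)\le0$, because $x(t)-x_0\in L_{N_0}$.

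Let $N_i\le N_0$ and put $\beta=\lfloor N_0/N_i\rfloor\ge1$. Below, $t\ge1$, $0<\varepsilon\le1$, and the constants depend on neither. By (8), $y_i(s_N)=0$ for $N<N_i$. Therefore

$$y_i(x(t))\ge\big(y_i(s_{N_i})-C\varepsilon\big)\varepsilon^{N_i}t^\beta-C.$$

Likewise $z_{ij}(s_N)=0$ unless $N\ge q_{ij}N_i$, and in that case

$$q_{ij}\lfloor N_0/N\rfloor\le\lfloor q_{ij}N_0/N\rfloor\le\beta.$$

It follows that

$$\rho_i(x(t))\le C\big(1+\varepsilon^{N_i+1}t^\beta\big).$$

Since $y_i(s_{N_i})>0$, Theorem 2.1(iii) applies for every small fixed $\varepsilon$ and all large $t$. It gives $f_i(x(t))\to-\infty$. This includes the case $i=0$. □

A *feasible polynomial curve* is a map $t\mapsto x(t)$ with polynomial coordinates such that $x(t)\in\mathcal R$ for all $t\ge0$. Its degree is the largest degree of a coordinate.

**Theorem 3.1.** *The problem* (1) *and* (2) *is unbounded if and only if $N_0<\infty$. In that case $N_0$ is the least degree of a feasible polynomial curve along which $f_0\to-\infty$.*

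**Proof:** If $N_0=\infty$, then $f_0$ is invariant under translations by $L$. By Lemma 3.2 it is bounded on $\mathcal R_\gamma$, hence bounded below on $\mathcal R$. If $N_0<\infty$, a shift of the parameter in (11) gives a feasible polynomial curve of degree at most $N_0$ along which $f_0\to-\infty$.

Let $x(t)$ be any such curve, of degree $D$. It lies in $\mathcal R_\gamma$ for large $t$. The last estimate in Theorem 2.1(ii) shows that the polynomial $y_0(x(t))$ is nonconstant. Since $y_0$ vanishes on $L_{N_0-1}$, (9) gives $|y_0(x(t))|\le Ct^{D/N_0}$ for large $t$. Hence $D\ge N_0$. □

In particular, $N_0$ depends only on $f_0$ and the set $\mathcal R$, and not on the quasi-convex polynomials chosen to describe $\mathcal R$.

**Corollary 3.1.** *Fix $n$, $m$ and $d\ge2$. The values of $N_0$ for unbounded problems with $n$ variables and $m$ constraints of degree at most $d$ are exactly the products of at most $\min\{m,n-1\}$ even integers from $[2,d]$, the empty product being 1.*

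**Proof:** Every visited level other than 1 has the form $q_{ij}N_i$. Tracing back from $N_0$ to level 1 expresses $N_0$ as a product of $l$ factors $q_{ij}$. The levels along this chain decrease strictly. The factors therefore belong to $l$ different constraints, so $l\le m$ and each factor is at most $d$. Each of the $l+1$ levels $N$ in the chain belongs to $\mathcal N$, so $s_N\in L_N\setminus L_{N-1}$. Hence $l+1\le n$.

Conversely, given even $q_1,\dots,q_l$, minimize $-x_1$ subject to $x_j^{q_j}\le x_{j+1}$, $j=1,\dots,l$. Add unused variables and trivial constraints if necessary. On a feasible polynomial curve, $\deg x_{j+1}\ge q_j\deg x_j$. Equality holds for $x_1=t$, $x_{j+1}=x_j^{q_j}$. By Theorem 3.1, $N_0=q_1\cdots q_l$. □

**Corollary 3.2.** *Let the constraints have degree at most $d$, where $d\ge2$, and suppose that Algorithm A reports unboundedness at $l=\kappa$. Then*

$$2^\kappa\le N_0\le d^\kappa.$$

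*In particular, $N_0=2^\kappa$ for convex quadratic constraints.*

**Proof:** Since $0\in J_\kappa\setminus J_{\kappa+1}$, it suffices to prove two statements for $0\le l\le\kappa$, both by induction.

The first is that $N_i\le d^l$ for $i\notin J_{l+1}$. Put $N=d^l$. An index outside $J_l$ (there is none if $l=0$) belongs to a constraint and has $N_i\le d^{l-1}$. It therefore contributes nothing to (7). So every solution of (6) lies in $K_N\subset L_N$. If $i\in J_l\setminus J_{l+1}$, then $y_i$ is nonzero at such a solution, and (8) gives $N_i\le N$.

The second is that $N_i\ge2^l$ for $i\in J_l$, which is trivial for $l=0$. Assume it for some $l<\kappa$. Suppose that $N=\min\{N_i\mid i\in J_{l+1}\}$ is less than $2^{l+1}$ and is attained at $i^*$. Then $B_is_N=0$ for $i\in J_l$, because $q_{ij}N_i\ge2^{l+1}>N$. Also $\langle a_i,s_N\rangle\le0$ for $i\in J_{l+1}$, with strict inequality at $i^*$. Choose a solution $\hat s$ of (6) satisfying strictly all inequalities with $i\in J_l\setminus J_{l+1}$. For large $\mu$, the vector $s_N+\mu\hat s$ solves (6) and satisfies the inequality $i^*$ strictly. This contradicts $i^*\in J_{l+1}$. □

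*Remark 1.* Beyond the quadratic case, Algorithm A need not find the fastest way down. Consider minimizing $-x_1-x_2$ subject to

$$x_1^6\le x_4,\qquad x_2^2\le x_3,\qquad x_3^2\le x_4.$$

Algorithm A deletes the first and third constraints and then stops with a direction that increases $x_1$. A feasible polynomial curve with nonconstant $x_1$ has degree at least 6. Algorithm W returns $N_1=N_3=1$, $N_2=2$ and $N_0=4$, corresponding to the curve $(0,t,t^2,t^4)$.

## 4. Limit shape of the feasible region and the rate of divergence

In this section we show that the scales in (9) are all attained simultaneously, and we deduce the asymptotic behaviour of $v(r)$.

Let $E_N=L_N\cap L_{N-1}^\perp$. Every vector is uniquely $w+u$, where $w\in L^\perp$ and $u=\sum_Nu_N\in L$ with $u_N\in E_N$. For $r\ge1$ define the linear map

$$T_r(w+u)=w+\sum_N r^{1/N}u_N.$$

For $N_i<\infty$ define a polynomial on $L$ by

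$$g_i(u)=P_i\Big(y_i(u_{N_i}),\ \big(z_{ij}(u_{q_{ij}N_i})\big)_j\Big).$$

By (8), as $r\to\infty$,

$$r^{-1/N_i}y_i(T_r(w+u))\to y_i(u_{N_i}),\qquad r^{-1/(q_{ij}N_i)}z_{ij}(T_r(w+u))\to z_{ij}(u_{q_{ij}N_i}).$$

Hence (5), with $\sigma=r^{1/N_i}$, gives

$$r^{-k_i/N_i}f_i(T_r(w+u))\to g_i(u), \tag{12}$$

uniformly for $(w,u)$ in bounded sets. In particular $g_i$ is quasi-convex. With $\gamma_0=\gamma$ and $\gamma_i=0$ for $i\in J$, put

$$\Pi=\{w\in L^\perp\mid f_i(w)\le\gamma_i\text{ whenever }N_i=\infty\},$$

$$\Omega=\{u\in L\mid \|u_1\|\le1,\ \ g_i(u)\le0\text{ whenever }N_i<\infty\}.$$

Let $\Omega^\circ$ be the subset of $\Omega$ on which all its defining inequalities are strict. It is open in $L$.

**Theorem 4.1.** *The sets $\Pi$ and $\Omega$ are nonempty, compact and convex, and $\Omega^\circ$ is dense in $\Omega$. As $r\to\infty$, the sets*

$$S_r=T_r^{-1}\{x\in\mathcal R_\gamma\mid\|x\|\le r\}$$

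*converge to $\Pi+\Omega$ in the Hausdorff metric.*

**Proof:** Both sets are closed and convex, and $\Pi$ contains the orthogonal projection of $\mathcal R_\gamma$ onto $L^\perp$.

For $N\in\mathcal N$, let $u_N^\circ$ be the orthogonal projection of $\varepsilon^Ns_N$ onto $E_N$, and let the other components of $u^\circ$ be zero. If $N_i<\infty$, then $y_i$ vanishes on $L_{N_i-1}$, and so

$$y_i(u^\circ_{N_i})=\varepsilon^{N_i}y_i(s_{N_i})>0,\qquad \sum_j z_{ij}(u^\circ_{q_{ij}N_i})^{q_{ij}}=O(\varepsilon^{N_i+1}).$$

By Theorem 2.1(iii), $u^\circ\in\Omega^\circ$ for small $\varepsilon$. On the segment from any $u\in\Omega$ to $u^\circ$, each $g_i$ is a nonpositive polynomial which is not identically zero. The norm constraint is strict on this segment, except possibly at $u$. So all but finitely many points of the segment lie in $\Omega^\circ$, which proves density.

If $x=T_r(w+u)$, then $r^{1/N}\|u_N\|\le\operatorname{dist}(x,L_{N-1})$ and $\|w\|=\operatorname{dist}(x,L)$. By Lemma 3.2, the sets $S_r$ lie in one bounded set. Every point $w+u$ of $S_r$ has $w\in\Pi$ and $\|u_1\|\le1$. Together with (12), this shows that every cluster point of the sets $S_r$ as $r\to\infty$ lies in $\Pi+\Omega$.

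Conversely, let $w\in\Pi$ and $u\in\Omega^\circ$. If $N_i=\infty$, then $f_i(T_r(w+u))=f_i(w)\le\gamma_i$. If $N_i<\infty$, then $f_i(T_r(w+u))\to-\infty$ by (12). Finally, $\|T_r(w+u)\|/r\to\|u_1\|<1$. Hence $w+u\in S_r$ for all large $r$.

By density, $\Pi+\Omega$ is bounded, and the distance from each of its points to $S_r$ tends to zero. For uniformly bounded sets, this and the statement about cluster points imply Hausdorff convergence. □

**Theorem 4.2.** *If the problem* (1) *and* (2) *is unbounded, then*

$$\lim_{r\to\infty}\frac{v(r)}{r^{k_0/N_0}}=\min_{u\in\Omega}g_0(u)<0. \tag{13}$$

*The exponent and the limit do not change when the right-hand sides of the constraints are changed, provided that the problem remains feasible.*

**Proof:** By Theorem 3.1, $N_0<\infty$. For large $r$ the set $S_r$ is nonempty, and $r^{-k_0/N_0}v(r)$ is the minimum over $S_r$ of $r^{-k_0/N_0}f_0\circ T_r$. The limit follows from (12) and Theorem 4.1. It is negative because $g_0(u^\circ)<0$. The data of Theorem 2.1 do not involve the constant terms of the $f_i$, and therefore neither do $N_0$, $g_0$ and $\Omega$. □

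The choice $f_0=0$, $\gamma=0$ in Theorem 4.1 describes $\mathcal R$ itself.

**Corollary 4.1.** *Let $\mathcal R$ have nonempty interior, and compute the subspaces $E_N$ with $f_0=0$. Then the volume of $\{x\in\mathcal R\mid\|x\|\le r\}$ is asymptotic to a positive multiple of $r^Q$, where $Q=\sum_N(\dim E_N)/N$.*

**Proof:** We have $\det T_r=r^Q$. The set $\Pi$ has interior in $L^\perp$, since it contains the projection of $\mathcal R$, and $\Omega$ has interior in $L$. So $\Pi+\Omega$ has positive volume. It remains to use the continuity of volume on compact convex sets. □

Boundedness of the corresponding integer problems is studied in [2, 12]. The next corollary shows that integrality does not affect even the leading term of $v$.

**Corollary 4.2.** *Let all $f_i$ have rational coefficients, let $X=\mathbb Z^{n_1}\times\mathbb R^{n-n_1}$ meet $\mathcal R$, and suppose that the problem* (1) *and* (2) *is unbounded. Then* (13) *remains true, with the same limit, when $\mathcal R$ is replaced by $\mathcal R\cap X$ in the definition of $v$. Moreover, the curve of degree $N_0$ in Theorem 3.1 can be chosen so that $x(t)\in X$ for $t=0,1,2,\dots$*

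**Proof:** Take $x_0\in\mathcal R\cap X$ and $u\in\Omega^\circ$. By Theorem 2.1(iv), $L$ is a rational subspace. So there are $\lambda_r\in L\cap\mathbb Z^n$ with $\|\lambda_r-T_ru\|\le C$. Then $T_r^{-1}(x_0+\lambda_r)\to w_0+u$, where $w_0$ is the projection of $x_0$ onto $L^\perp$.

The constraints with $N_i=\infty$ have the same values at $x_0+\lambda_r$ as at $x_0$. The others hold for large $r$ by (12), and $\|x_0+\lambda_r\|/r\to\|u_1\|<1$. Also $r^{-k_0/N_0}f_0(x_0+\lambda_r)\to g_0(u)$. Since $\Omega^\circ$ is dense in $\Omega$, this gives the required upper bound. The lower bound follows from $\mathcal R\cap X\subset\mathcal R$.

For the curve, choose $\varepsilon$ and the $s_N$ rational in (11). Replace $t$ by $D(t+t_0)$, where $D$ is a common denominator of the entries of the vectors $\varepsilon^Ns_N$ and $t_0$ is a large integer. □

Linear images of $\mathcal R$ are closed [11, Corollary 4.4]. They also inherit the restriction on the exponents, so it cannot be avoided by introducing auxiliary variables.

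**Corollary 4.3.** *Let $A$ be a linear map, and let $\ell$ be a linear function unbounded below on $A(\mathcal R)$. Then there is an integer $N$, equal to 1 or even, such that*

$$\min\{\ell(\xi)\mid\xi\in A(\mathcal R),\ \|\xi\|\le r\}$$

*lies between two negative multiples of $r^{1/N}$ for large $r$. In particular, for real $\alpha>1$, the set $\{\xi\in\mathbb R^2\mid|\xi_1|^\alpha\le\xi_2\}$ is a linear image of a set of the form* (2) *if and only if $\alpha$ is an even integer.*

**Proof:** Let

$$\Lambda=\{s\mid As=0,\ B_is=0,\ \langle a_i,s\rangle\le0,\ i\in J\}.$$

If some $s\in\Lambda$ satisfies an inequality strictly, delete all constraints with $\langle a_i,s\rangle<0$. Along $s$ the deleted functions tend to $-\infty$ and the others are constant, so the image is unchanged. After finitely many such steps, $\Lambda$ is a subspace and $\mathcal R+\Lambda=\mathcal R$.

The closed convex set $\mathcal R\cap\Lambda^\perp$ has the same image and has no nonzero direction of recession in $\ker A$. Hence $\|x\|\le C(1+\|Ax\|)$ on this set, since otherwise a sequence of normalized points would converge to such a direction. Let $v$ be the value function of the reduced system with $f_0=\ell\circ A$. For large $r$ the minimum in the statement lies between $v(Cr)$ and $v(r/C)$. Theorem 4.2 and Corollary 3.1 now apply, with $k_0=1$.

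For the set $|\xi_1|^\alpha\le\xi_2$ and $\ell=-\xi_1$, the minimum is asymptotic to $-r^{1/\alpha}$. So $\alpha=N$ must be even. Conversely, for even $\alpha$ the set is itself of the form (2). □

*Remark 2.* Convexity of the feasible set cannot replace quasi-convexity of the defining polynomials. The set $\{x\in\mathbb R^2\mid x_1^4-x_2^3\le0\}$ is convex, but for $f_0=-x_1$ it has $v(r)\sim-r^{3/4}$.

*Remark 3.* Our results do not extend to the other class of functions treated in [11], namely faithfully convex functions which are affine along their directions of recession. The function $e^{x_1}+e^{-x_1}-x_2$ belongs to that class. With this single constraint and $f_0=-x_1$ we have $v(r)\sim-\log r$, and $f_0$ is constant on every feasible polynomial curve.

## References

1. A.A. Ahmadi, A. Olshevsky, P.A. Parrilo, and J.N. Tsitsiklis, "NP-hardness of deciding convexity of quartic polynomials and related problems," Mathematical Programming, vol. 137, pp. 453–476, 2013.
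2. B. Bank and R. Mandel, Parametric Integer Optimization, Mathematical Research, vol. 39, Akademie-Verlag: Berlin, 1988.
3. E.G. Belousov and D. Klatte, "A Frank-Wolfe type theorem for convex polynomial programs," Computational Optimization and Applications, vol. 22, pp. 37–48, 2002.
4. D. Bienstock, A. Del Pia, and R. Hildebrand, "Complexity, exactness, and rationality in polynomial optimization," arXiv:2011.08347, 2020.
5. R.J. Caron and W.T. Obuchowska, "An algorithm to determine boundedness of quadratically constrained convex quadratic programmes," European Journal of Operational Research, vol. 80, pp. 431–438, 1995.
6. A. Del Pia, "A geometric characterization of unbounded integer cubic optimization problems via thin rays," arXiv:2511.02983, 2025.
7. A.J. Hoffman, "On approximate solutions of systems of linear inequalities," Journal of Research of the National Bureau of Standards, vol. 49, pp. 263–265, 1952.
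8. J.H. Lee, X. Li, and T.-S. Pham, "An extension of the Frank–Wolfe theorem," arXiv:2612.08692, 2026.
9. V. Nguyen, "Attainment boundaries and escape rates in asymptotically conic optimization," arXiv:2608.10341, 2026.
10. W.T. Obuchowska, "On the minimizing trajectory of convex functions with unbounded level sets," Computational Optimization and Applications, vol. 27, pp. 37–52, 2004.
11. W.T. Obuchowska, "On generalizations of the Frank-Wolfe theorem to convex and quasi-convex programmes," Computational Optimization and Applications, vol. 33, pp. 349–364, 2006.
12. W.T. Obuchowska, "On boundedness of (quasi-)convex integer optimization problems," Mathematical Methods of Operations Research, vol. 68, pp. 445–467, 2008.
13. G. Pataki and A. Touzov, "How do exponential size solutions arise in semidefinite programming?" SIAM Journal on Optimization, vol. 34, 2024.
14. T.-S. Pham, "Tangencies and polynomial optimization," arXiv:1902.06041, 2019.
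15. H. Schulz, "Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms," Indiana University Mathematics Journal, vol. 40, pp. 1267–1275, 1991.
16. L. Slot, D. Steurer, and M. Wiedmer, "Hesse's redemption: Efficient convex polynomial programming," arXiv:2511.03440, 2025.
17. T. Wang and J.-S. Pang, "Global error bounds for convex quadratic inequality systems," Optimization, vol. 31, pp. 1–12, 1994.
18. "Error bound for convex inequality systems via error-bound residual functions," arXiv:2612.36997, 2026.
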